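# Shared Latent Confounders Are Identifiable in Relational Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current methods for relational causal discovery with latent confounders return a Markov equivalence class. That class can leave open whether a dependency exists, and it does not give the size of any effect. We show that many-to-many relational data determine much more. Suppose that each mechanism is a positive density on a compact domain and depends continuously on the empirical distribution of each relational parent. Under a generic nondegeneracy condition, the observed distributions determine the joint distribution of the observed attributes and all latent attributes that act across a relationship, up to a relabeling of latent states. The graph, the mechanisms, and the number and dimension of the confounders may all be unknown. Direct influence can therefore be separated from confounding between the same two variables, and the remaining ambiguity lies inside single entities. We give a consistent procedure that uses one sample of one sparse network, and we show that identification fails for one-to-many relationships.

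## 1 Introduction

A common reason to learn a causal model of relational data is to predict how an intervention on one entity will affect others. Latent confounders obstruct this. If a user's sentiment is associated with the engagement of the posts she reacts to, then sentiment may drive engagement, an unrecorded interest of hers may drive both, or the two mechanisms may operate together.

Negro et al. (2025) formalized this setting with latent relational causal models (LRCMs). Their algorithm, RelFCI, uses a conditional independence oracle to learn an equivalence class of such models, as a step toward estimating effects when the model is unknown. Conditional independence cannot complete that task: in the example above, adding a direct effect to the confounder changes no observed *d*-separation in any ground graph.

In this work, we determine what the full observed distributions reveal. Call a latent attribute *shared* if it has a child across a relationship. Our main result, Theorem 1, says that shared latent attributes are as good as observed. Under the assumptions of Sections 3.2 and 4.3, two LRCMs produce the same observed distributions exactly when, after relabeling latent states, each entity responds to its relational inputs in the same way. Latent attributes may be continuous, may cause one another, and may act along paths of any length. No faithfulness assumption, instrument, or designated proxy is needed.

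The theorem identifies the direction, path and source of every influence between entities. It also identifies interventional distributions, provided an entity's observed attributes do not cause its shared latent attributes within that entity. Theorem 2 shows that one network suffices to learn these objects.

## 2 Related Work

Earlier work concerns either relational causal models or identification under latent confounding.

Maier et al. (2013a,b) developed relational *d*-separation and the RCD algorithm. Lee and Honavar (2016) characterized Markov equivalence under path semantics. These works assume causal sufficiency, which Negro et al. (2025) relax. Ejaz and Bareinboim (2026) give criteria for identifying effects from a known relational graph. Their complete neural method assumes no confounding between different instances. Wu and Bhattacharya (2025) test contagion against latent confounding in one network, assuming that the two do not occur in the same layer of the model. We allow an unknown graph in which influence and confounding coexist.

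Recovering a latent variable from conditionally independent measurements is an old idea (see Allman et al., 2009). Versions of it underlie proxy methods (Miao et al., 2018; Egami and Tchetgen Tchetgen, 2024), the deconfounder (Wang and Blei, 2019), and hierarchical causal models (Weinstein and Blei, 2024). Variation in group size and network structure identifies linear peer effects (Lee, 2007; Bramoullé et al., 2009). We use both ideas. Here, however, the measurements may influence one another and the entity being measured, and no exclusion restriction says which part of a recovered state is the confounder. The proof addresses these two difficulties. We take the skeleton as given, so we do not treat selection of ties by latent traits (Shalizi and Thomas, 2011).

## 3 Background

### 3.1 Relational Data and Relational Causal Models

A *schema* lists finitely many entity classes, relationship classes and attributes. A *skeleton* is a graph whose vertices, called *items*, are labeled by entity classes and whose edges are labeled by relationship classes. Our running schema has the classes USER and POST and the relationship REACTS.

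A *step* crosses one relationship in one direction. A *relational path* $P$ is a sequence of consecutive steps, and $|P|$ is their number. The *terminal set* $P|_i$ contains the items reached from $i$ along $P$. In a tree, these are the items whose unique path from $i$ has type $P$. On other skeletons we may use either bridge-burning or path semantics; the two agree on trees.

An LRCM has observed and latent attributes and a set of dependencies $P.Y\to X$. Each dependency makes $j.Y$ a parent of $i.X$ for all $j\in P|_i$. Dependencies with $|P|=0$ join attributes of the same item and are called *local*. All instances of $X$ use the same conditional distribution, its *mechanism*.

A *full tree* is a locally finite tree skeleton in which every item has at least two neighbors along each step from its class. Its terminal sets are nonempty. Two models are **observationally equivalent** if their observed attributes have the same distribution on every full tree.

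Under the assumptions below, the distribution on finitely many items depends only on a finite neighborhood. Models that agree on all finite skeletons, with any convention for empty terminal sets, are therefore observationally equivalent.

### 3.2 Assumptions for Relational Identification

- **Many-to-many schema.** Relationships are binary, with cardinality MANY on both sides, and every entity class takes part in one. Attributes belong to entities. Proposition 2 adds latent attributes on relationships.
- **Acyclicity and hop threshold.** The attributes can be ordered $X_1,\dots,X_m$ so that causes precede effects. Dependencies have at most $h$ steps. Neither the order, $m$, nor $h$ needs to be known.
- **Separate aggregation.** A mechanism depends on its local parents and, for each other parent $P.Y$, on the empirical distribution of $Y$ over $P|_i$.
- **Compactness, continuity and positivity.** Each attribute has a compact metric domain with a reference probability measure of full support. Its mechanism is a strictly positive density, jointly continuous in all arguments. Distributions carry the weak topology.

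For example, a softmax network applied to means of continuous features of each parent satisfies the last two assumptions. We do not require the children of latent attributes to be observed.

## 4 Relational Identification with Latent Variables

This section defines the object that the data determine, states the identification theorem, and gives a learning procedure. Proofs are in Appendix A.

### 4.1 Shared and Private Latent Variables

**Definition 1 (State).** A latent attribute is *shared* if it is the cause in some nonlocal dependency, and *private* otherwise. The *state* of an item of class $E$ is
$$v=(o,\lambda)\in\mathcal V_E=\mathcal O_E\times\Lambda_E,$$
where $o$ lists its observed attributes and $\lambda$ its shared latent attributes.

Let $\mathcal P_E$ be the set of paths from $E$ with lengths $1,\dots,h$. An *input* $\nu=(\nu_P)_{P\in\mathcal P_E}$ assigns to each path a distribution on the states of its final class. The actual input $\nu^i$ of an item $i$ consists of the empirical distributions of states on its terminal sets.

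**Definition 2 (Item kernel).** The *item kernel* $\kappa_E(\cdot\mid\nu)$ is the distribution of the state obtained by running the mechanisms of class $E$ with input $\nu$.

The kernel has a positive, jointly continuous density. A private attribute occurs only in the mechanisms of its own item. Integrating out these attributes shows that, on a finite skeleton without empty terminal sets, the states have joint density
$$\prod_i \kappa_{E(i)}(v_i\mid\nu^i).\tag{1}$$
The formula remains valid when some inputs are replaced by fixed distributions.

**Definition 3 (Active cause).** Let $Y$ be an observed attribute, or the latent coordinate $\lambda$, of the final class of $P\in\mathcal P_E$. Then $P.Y$ is an *active cause* of $E$ if $\kappa_E$ changes under some change of $\nu_P$ that preserves the joint distribution of the other coordinates.

### 4.2 The Limits of Conditional Independence

**Counterexample.** Give USER a latent Interest $L$ and an observed Sentiment $X$, both in $\{-1,1\}$. Give POST a binary Engagement $Y$. In the model $\mathcal M_\beta$, $L$ is uniform, $X=L$ with probability $3/4$, and
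$$\Pr(Y=1\mid\text{parents})=\tfrac12+\tfrac14\bar L+\beta\bar X,\qquad |\beta|<\tfrac14 .$$
Bars denote means over the users reacting to the post.

In any ground graph, only instances of $Y$ can be colliders. An active path through $u.X\to p.Y$ can be rerouted through $u.L\to p.Y$. The structures with and without the direct dependency thus have the same observed *d*-separations on every skeleton, and no *d*-separation oracle distinguishes them. Theorem 1 will identify $\beta$ itself.

### 4.3 Probes and Detectable Models

There is a unique family of *population distributions* $\pi_E$ with $\pi_E=\kappa_E(\cdot\mid\pi)$, where the input $\pi$ gives each path the population distribution of its final class. It is constructed one attribute at a time in causal order. Each $\pi_E$ has full support.

Latent states that never affect the data cannot be recovered. We exclude them as follows.

**Definition 4 (Probe).** A *probe* is a finite tree skeleton whose leaves all lie at distance $k\ge1$ from a center, and whose other items have at least two children along every step. It comes with one marked leaf, the *subject*, and a continuous function $f$ from the observed attributes of the non-leaves to $[-1,1]$.

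To run the probe at $v$, fix the subject's state to $v$. For each other item, at distance $j$ from the center, replace its inputs along paths longer than $k-j$ by $\pi$. The *reading* $\rho(v)$ is the expectation of $f$.

The other leaves are thus independent draws from the population. By (1), $\rho$ is continuous.

**Definition 5 (Detectability).** A model is *detectable* if, for every class, every $o$, and all $\lambda\ne\tilde\lambda$, some probe has $\rho(o,\lambda)\ne\rho(o,\tilde\lambda)$.

For example, $\mathcal M_\beta$ is detectable. In a probe with one post and $d$ users, changing the subject's Interest changes $\Pr(Y=1)$ by $1/(2d)$.

**Proposition 1.** *Fix a structure, domains and reference measures. Suppose each shared latent attribute has a nonlocal observed child with at least two values. Then the detectable models contain a dense $G_\delta$ set in the uniform topology on mechanisms. For finite domains, they form an open dense set.*

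The structural hypothesis follows from the assumption of Negro et al. that children of latent attributes are observed, once constant attributes are discarded.

### 4.4 The Identification Theorem

Consider two models with the same classes, relationships and observed attributes. Their latent attributes, dependencies and causal orders may differ. Call them *isomorphic* if there are homeomorphisms $\psi_E:\Lambda_E\to\Lambda'_E$ such that the maps $\Psi(o,\lambda)=(o,\psi_E(\lambda))$ satisfy
$$\kappa'_E(\cdot\mid\Psi_*\nu)=\Psi_*\kappa_E(\cdot\mid\nu)\quad\text{for all }E\text{ and }\nu.$$
The relabeling may not depend on $o$. A relabeling that did could absorb a direct effect into the confounder.

**Theorem 1.** *Two detectable LRCMs are observationally equivalent if and only if they are isomorphic. In that case, $\Psi$ carries the joint distribution of all observed and shared latent attributes in one model to that in the other, on every finite skeleton without empty terminal sets.*

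The conclusion covers skeletons with cycles, although the hypothesis uses only trees.

The proof has three parts. First, many probes attached to one item reveal its state, provided a suitable tree around them suppresses interference. Second, conditioning on the revealed states of other items gives an item any desired input. This recovers the kernels up to a relabeling that may depend on $o$. Third, separate aggregation and an invariant measure remove that dependence.

**Corollary 1.** *Let two detectable models be observationally equivalent.*

1. *They have the same active causes and homeomorphic latent state spaces.*
2. *Suppose that in neither model does a chain of local dependencies lead from an observed attribute to a shared latent one. On every finite skeleton without empty terminal sets, any intervention that sets the observed attributes of some items then produces the same observed distribution in both.*
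3. *Under the hypothesis of part 2, the same holds for interventions on a single observed attribute $X$, provided that in both models $X$ has no private parent, and a common set of other observed attributes of its class contains its observed local parents and none of its local descendants.*

What remains unidentified is the factorization of each $\kappa_E$ into local mechanisms. That is an ordinary propositional problem in which the inputs and shared latent states are observed. The hypothesis of part 2 settles one such local question. In $\mathcal M_\beta$, reversing $L\to X$ turns the confounder into a mediator without changing any kernel.

The running example of Negro et al. has a latent attribute on a relationship. In that case we identify the response of an item when such attributes are at their population distribution.

**Proposition 2.** *Allow relationships to carry parentless latent attributes, independent across instances and aggregated as in Section 3.2. In the kernels and in all replaced inputs, set the corresponding arguments to the distributions of these attributes. For two detectable, observationally equivalent models, there are homeomorphisms $\psi_E$ such that $\kappa_E(\cdot\mid\nu)$ and $\kappa'_E(\cdot\mid\Psi_*\nu)$ have the same marginal on $\mathcal O_E$ for every $\nu$.*

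### 4.5 Learning from One Network

A *test* is a rooted full tree together with a continuous function, bounded by $1$ in absolute value, of finitely many observed variables. For each finite rooted ball that occurs in a full tree, choose one such tree and a countable dense set of functions. Enumerate the resulting tests as $(\tau_j,f_j)$, inserting constant tests so that $f_j$ uses only items within distance $j$ of the root. Models are observationally equivalent exactly when they agree on every $\mathbb Ef_j$.

A skeleton is *$n$-rich* if, for each $j\le n$, it has $n^3$ items whose balls of radius $2n$ are disjoint and isomorphic to the root ball of $\tau_j$. For fixed $n$, a sparse Erdős–Rényi skeleton is $n$-rich with probability tending to one, because it contains linearly many components of each fixed tree shape.

Let $\mathfrak F$ be a countable union of uniformly compact sets $\mathfrak F_1,\mathfrak F_2,\dots$ of detectable models. Within each set, the structure, domains and reference measures are fixed. Being inactive is a closed condition, so we may refine the sets until the active causes are constant on each.

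One such family consists of **all** detectable models with finite domains, uniform reference measures and Lipschitz mechanisms. It places no bound on the number of latent attributes or on the hop threshold. It has the required form by the Arzelà–Ascoli theorem and the openness of detectability for finite domains.

> **Algorithm 1**
>
> **Input:** one sample of the observed attributes on an $n$-rich skeleton.
>
> 1. For each $j\le n$, choose $n^3$ disjoint copies of the test ball, using only the skeleton.
> 2. Let $\hat f_j$ be the average of $f_j$ over these copies.
> 3. Find the first $\mathfrak F_k$ containing a model with $|\mathbb Ef_j-\hat f_j|\le1/n$ for all $j\le n$.
> 4. Return such a model.

### 4.6 Soundness and Completeness

**Theorem 2.** *Let the true model $\mathcal M$ belong to $\mathfrak F$, and let $\varepsilon>0$. For all sufficiently large $n$ and every $n$-rich skeleton, the following holds with probability at least $1-2ne^{-n/2}$. Algorithm 1 returns a model that has exactly the active causes of $\mathcal M$ and whose mechanisms are uniformly within $\varepsilon$ of those of a model isomorphic to $\mathcal M$.*

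If the models in $\mathfrak F$ satisfy the conditions of Corollary 1, the estimated interventional distributions are therefore consistent. The procedure is also complete: by Theorem 1, observations on skeletons without empty terminal sets cannot distinguish isomorphic models.

For merely continuous mechanisms, unbounded degrees are unavoidable. With finite domains, a network of bounded degree evaluates each mechanism at only finitely many inputs. For polynomial mechanisms, bounded degrees suffice. Fix two structures with finite domains and a bound on the polynomial degree. Each difference $\mathbb Ef_j-\mathbb E'f_j$ is a polynomial in the coefficients, so by Hilbert's basis theorem finitely many tests imply all the others.

## 5 Limits of Identification

The following variations of $\mathcal M_0$ show why the assumptions matter. In each, two models have the same observed distributions and their latent states are detectable, but $X$ affects $Y$ in only one of them.

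1. **Each post has one user.** Put $L'=LX$, which is independent of $X$. The model with $\Pr(Y=1)=\frac12+\frac14\bar L'\bar X$ agrees with $\mathcal M_0$.
2. **Each user reacts to one post.** The posts have disjoint sets of users, and $\mathbb E[L\mid X]=X/2$. The model with no latent attribute and $\Pr(Y=1)=\frac12+\frac18\bar X$ agrees with $\mathcal M_0$.
3. **Attributes are aggregated jointly.** With $L'=LX$, the mechanism $\frac12+\frac14\overline{L'X}$ reproduces $\mathcal M_0$ on every skeleton.
4. **Positivity fails.** If $X=L$ always, the mechanisms $\frac12+\frac14\bar L$ and $\frac12+\frac14\bar X$ cannot be distinguished.
5. **Domains are unbounded.** Let $(L,X)$ be nondegenerate Gaussian and $\Pr(Y=1)=\Phi(\bar L)$, with $\Phi$ the normal distribution function. Put $L'=L-X$. A model with $L'\to X$ and $\Pr(Y=1)=\Phi(\bar L'+\bar X)$ has the same observed distributions.

Thus, for a single binary relationship, the identification guarantee holds precisely in the many-to-many case.

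## 6 Conclusion

We characterized observational equivalence for detectable LRCMs over many-to-many schemas. The data determine the shared latent states and the response of each entity to its relational inputs, leaving only propositional ambiguity. The guarantees are asymptotic. The trees in the proof are very large, and we claim no practical bound on sample size or running time. Efficient estimation and schemas that mix ONE and MANY cardinalities remain open.

## Appendix A: Proofs

When comparing two models, take $m$ and $h$ large enough for both. Give each state space any compatible metric bounded by $1$. Distances between input distributions are Wasserstein distances $W$. This metric induces the weak topology and is at most total variation.

### A.1 Insulating an Item and Its Probes

We couple different runs by rejection sampling with shared randomness (as in Holenstein, 2007). Each ground variable has an independent *seed*: an i.i.d. sequence of pairs $(x_r,u_r)$. Here $x_r$ follows the reference measure, $u_r$ is independently uniform on $[0,M]$, and $M$ exceeds all densities. Given a density $p$, the variable takes the first $x_r$ with $u_r<p(x_r)$.

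Call the seed *$t$-safe for $p$* if the first pair with $u_r<p(x_r)+t$ also has $u_r<p(x_r)-t$. A safe seed returns the same value for all densities uniformly within $t$ of $p$, and
$$\Pr(\text{the seed is not }t\text{-safe for }p)\le2t.\tag{2}$$
Let $\omega$ be a common modulus of continuity of the mechanisms in their inputs.

**Detectors.** For each subject class, enumerate probes using all possible trees and a countable dense set of functions on each. An *$n$-detector* at an item $s$ consists of $n$ copies of each of the first $n$ probes. The copies share $s$ as their subject and are otherwise disjoint. In the *ideal run at $\nu$*, the item $s$ receives input $\nu$, and the probes are run at the resulting state as in Definition 4. Stars denote ideal values.

**Blocks.** A *cloud* at an item $x$ is a tree of height $H=(m+1)h$ hanging from $x$, in which each item above the bottom level has at least two children along every step. Its *cloud items* exclude $x$. A *block* is a detector with a cloud at each probe leaf other than $s$. It is *closed* if it also has a cloud at $s$. Let $C_j$ be the set of the block's cloud items at levels at most $H-jh$.

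Say that $C$ *fills* a set $Z$ if $|Z\cap C|\ge1/\delta$ and $|Z\cap C|\ge(1-\delta)|Z|$. A block inside a full tree is *$\delta$-insulated* if the non-leaves of its probes have no additional neighbors and:

- $C_{j-1}$ fills every terminal set of each item in $C_j$, for $1\le j\le m$;
- $C_m$ fills the terminal set of every replaced input of a probe item other than $s$;
- if the block is closed, $C_m$ fills every terminal set of $s$.

Only paths of length at most $h$ are considered.

**Lemma 1.** *Fix a detector, an input $\nu$, and $\varepsilon>0$. For all sufficiently small $\delta$, every $\delta$-insulated block on this detector has an event $G$, determined by the block's seeds, with $\Pr(G)\ge1-\varepsilon$ and the following property. On $G$, the detector takes the values of its ideal run at $\nu$ whenever all inputs of $s$ are within $\delta$ of $\nu$. If the block is closed and $\nu=\pi$, the condition on the inputs is unnecessary.*

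*Proof.* Generate an ideal state for each cloud item from its own seeds with input $\pi$. These states are independent and have the population distributions. Hence the empirical distribution of at least $1/\delta$ of them, in one class, has expected distance at most $\gamma(\delta)$ from $\pi$, where $\gamma(\delta)\to0$.

We define *$j$-good* items of $C_j$ recursively, with a bound $b_j$ on the probability of not being $j$-good. All items of $C_0$ are $0$-good, and $b_0=0$. For a terminal set $Z$ filled by $C_j$, let $e_j(Z)$ be the sum of two quantities:

- the fraction of $Z$ that does not consist of $j$-good items of $C_j$;
- the distance from $\pi$ of the empirical distribution of ideal states on $Z\cap C_j$.

Then $\mathbb Ee_j(Z)\le t_j^2$, where $t_j=(\delta+b_j+\gamma(\delta))^{1/2}$.

An item $u\in C_j$ is $j$-good if it is $(j-1)$-good, all its terminal sets have $e_{j-1}\le t_{j-1}$, and its seed for $X_j$, if it has that attribute, is $\omega(t_{j-1})$-safe for the ideal density. By Markov's inequality and (2), we can take
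$$b_j=b_{j-1}+t_{j-1}\max_E|\mathcal P_E|+2\omega(t_{j-1}).$$
Thus every $b_j$ and $t_j$ tends to zero with $\delta$.

By induction, a $j$-good item takes its ideal values on $X_1,\dots,X_j$, whatever happens outside the clouds. Indeed, in any of its inputs, replace the states of the $(j-1)$-good items by their ideal states. This preserves the marginals of all attributes before $X_j$ and produces an input within $t_{j-1}$ of $\pi$. The safe seed therefore returns the ideal value.

Let $G$ be the event that $e_m\le t_m$ on all the detector's terminal sets that $C_m$ is required to fill, and that every detector seed is $\omega(t_m)$-safe for its ideal density. The detector is fixed and finite, so $\Pr(G)\to1$ as $\delta\to0$, uniformly over blocks. Each unreplaced terminal set of a probe item lies within its probe. Since $\delta\le t_m$, the same induction on attributes shows that the detector takes its ideal values. ∎

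**Building insulated blocks.** We will use rooted trees in which each block hangs below its subject. Some subjects will be designated *sources*; no source lies below a cloud item or a probe item other than a subject. An item with cloud children at depth $t$ receives exactly $D_t$ of them along each step. We make the tree full by attaching fixed full trees to items that lack neighbors.

Let $K_t$ count the items of depth at most $t$, excluding the cloud items and sources of depth exactly $t$. For $\delta\le1/2$, a block is $\delta$-insulated if
$$D_t\ge(K_t+1)/\delta\tag{3}$$
at every depth where it has cloud items.

To see this, take a terminal set $P|_u$ that must be filled, and put $t=\operatorname{depth}(u)+|P|$. Some path of type $P$ descends from $u$ and ends in a cloud. For a non-leaf of a probe, choose at each step a child that does not lead to the subject; the path enters a cloud because the input is a replaced one. So $P|_u$ contains at least $D_t$ cloud items of depth $t$. All such members descend from $u$ and belong to the required $C_j$. At most $K_t$ other members remain.

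### A.2 Recovering the States

Define the *signature* of a state by
$$S(o,\lambda)=\bigl(o,\rho_1(o,\lambda),\rho_2(o,\lambda),\dots\bigr)\in\mathcal K_E:=\mathcal O_E\times[-1,1]^{\mathbb N}.$$
Give $\mathcal K_E$ a product metric $d\le1$. In a detectable model, $S$ is a continuous injection from a compact space, hence a homeomorphism onto its image.

An $n$-detector supplies an *empirical signature* $\hat S$. It consists of the subject's observed attributes, the averages over copies of the first $n$ probe functions, and zeros. It is a function of observed variables only. In an ideal run, the copies are independent given the subject's state $V^*$. Therefore
$$\mathbb E\,d(\hat S^*,S(V^*))\to0\quad\text{as }n\to\infty,\text{ uniformly in }\nu.\tag{4}$$

For Lemmas 2–4, let $\mathcal M$ and $\mathcal M'$ be detectable and observationally equivalent.

**Lemma 2.** *For each class, $S_*\pi_E=S'_*\pi'_E$. Consequently $\varphi=(S')^{-1}\circ S$ is a homeomorphism $\mathcal V_E\to\mathcal V'_E$ of the form $\varphi(o,\lambda)=(o,\varphi_o(\lambda))$.*

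*Proof.* Take one closed block on an $n$-detector, and choose $D_1,D_2,\dots$ successively to satisfy (3). The actual empirical signature has the same distribution in both models. Letting $\delta\to0$ in Lemma 1 shows that the ideal empirical signatures do too. By (4), $S_*\pi_E=S'_*\pi'_E$.

The population distributions have full support, so the support of this measure equals both $S(\mathcal V_E)$ and $S'(\mathcal V'_E)$. Both signatures have $o$ as their first coordinate. ∎

### A.3 Recovering the Kernels

**Lemma 3.** *For every $E$ and $\nu$, $\kappa'_E(\cdot\mid\varphi_*\nu)=\varphi_*\kappa_E(\cdot\mid\nu)$.*

*Proof.* Identify the states of both models with their signatures. Fix $\nu$, a $1$-Lipschitz function $f:\mathcal K_E\to[0,1]$, and $\varepsilon>0$. We construct one observable quantity that approximates $\int f\,d\kappa_E(\cdot\mid\nu)$ in each model. Every choice below is made to work for both.

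*Choosing the detectors.* Choose a detector for class $E$ whose error in (4) is at most $\varepsilon$. Let $\delta_0$ be given by Lemma 1 for this detector, $\nu$ and $\varepsilon$. Choose $0<\eta\le\min(\varepsilon,1/2)$ with $5\eta|\mathcal P_E|/\delta_0\le\varepsilon$.

Take a finite $\eta/2$-net in each state space. By full support and (4), there are $p>0$ and detectors for all classes such that, for every net point $z$, the ideal run at $\pi$ satisfies
$$\Pr\bigl(d(\hat S^*,z)<\eta\bigr)\ge p,\qquad \mathbb E\bigl[d(V^*,z)\mid d(\hat S^*,z)<\eta\bigr]\le2\eta.\tag{5}$$
For instance, take $p$ to be half the smallest population mass of a ball of radius $\eta/2$ about a net point, and then take the detectors large.

*Building the tree.* Start with a root $c$ of class $E$, carrying a block on the first detector with no cloud at $c$. For each $P\in\mathcal P_E$, with $k=|P|$, attach a new path following the first $k-1$ steps of $P$. Give its endpoint $N_k$ new children along the last step. These are the *sources* of $P$. Each source carries a closed block on the detector from (5).

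Choose the numbers in the order $N_1,D_2,N_2,D_3,\dots$, continuing with the $D_t$ after $N_h$.

- When $N_t$ is chosen, all non-source items of depth $t$ are already determined. Make $N_t$ so large that sources form at least a fraction $1-\eta$ of $P|_c$ whenever $|P|=t$. Also make it large enough to assign net points $z_s$ to the sources of $P$ with empirical distribution within $\eta$ of $\nu_P$.
- When $D_t$ is chosen, $K_t$ and all $N_k$ with $k<t$ are known. Only blocks whose subjects have depth less than $t$ contain cloud items of depth $t$. Use (3) to make the root block $\delta_0$-insulated. Also insulate each source $s$ of depth $k$ so well that its event $G_s$ from Lemma 1 fails with probability at most $\eta p/(|\mathcal P_E|N_k)$.

In particular, $\sum_s\Pr(G_s^c)\le\eta p$.

*Conditioning.* Let $B_s=\{d(\hat S_s,z_s)<\eta\}$ and $B=\bigcap_sB_s$. The event $B$ is observable. Define $B_s^*$ and $B^*$ in the same way from the ideal runs.

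The event $B$ may be extremely rare, so we need a relative error bound. Put
$$B^-=\bigcap_s(B_s^*\cap G_s),\qquad B^+=\bigcap_s(B_s^*\cup G_s^c).$$
Both $B$ and $B^*$ lie between $B^-$ and $B^+$. The pairs $(B_s^*,G_s)$ depend on disjoint sets of seeds, so
$$\frac{\Pr(B^-)}{\Pr(B^+)}=\prod_s\left(1-\frac{\Pr(G_s^c)}{\Pr(B_s^*\cup G_s^c)}\right)\ge1-\eta .$$
Hence $\Pr(B)>0$, and the distributions of the seeds given $B$ and given $B^*$ differ by at most $2\eta$ in total variation. Moreover, given $B^*$, all $G_s$ occur with probability at least $1-\eta$.

*Reading the root.* Given $B^*$, the expected distance between $\nu^c_P$ and $\nu_P$ is at most $5\eta$. The contributions are $\eta$ from non-sources, $\eta$ from failure of some $G_s$, $2\eta$ from (5), and $\eta$ from the choice of the $z_s$. By Markov's inequality, all inputs of $c$ are within $\delta_0$ of $\nu$ except with probability $\varepsilon$.

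The seeds of the root block are independent of $B^*$. By Lemma 1, given $B^*$, its detector agrees with the ideal run at $\nu$ except with probability $2\varepsilon$. Adding the error in (4) and the change of conditioning gives
$$\left|\,\mathbb E[f(\hat S_c)\mid B]-\int f\,d\kappa_E(\cdot\mid\nu)\right|\le5\varepsilon .$$
The conditional expectation is the same in both models. Since $\varepsilon$ and $f$ were arbitrary, the kernels agree. ∎

### A.4 Separating Latent from Observed Coordinates

**Lemma 4.** *The map $\varphi_o$ does not depend on $o$.*

*Proof.* Fix $o$ and $o'$, and put $g=\varphi_{o'}^{-1}\circ\varphi_o$. This is a homeomorphism of $\Lambda_E$. The Krylov–Bogolyubov theorem states that a continuous self-map of a nonempty compact metric space has an invariant Borel probability measure. Let $\mu$ be one for $g$.

For measures of equal mass on $\mathcal V_E$, write $A\approx A'$ if replacing a summand $tA$ of an input by $tA'$ never changes a kernel of $\mathcal M$, for any $t\ge0$. Let $\alpha,\beta$ be distributions on $\Lambda_E$, and let $\delta_x$ denote a point mass. By separate aggregation in $\mathcal M$,
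$$\delta_o\otimes\alpha+\delta_{o'}\otimes\beta\;\approx\;\delta_o\otimes\beta+\delta_{o'}\otimes\alpha ,\tag{6}$$
because both sides have the same attribute marginals. The same exchange is allowed in $\mathcal M'$. Pulling it back by Lemma 3 gives
$$\delta_o\otimes\alpha+\delta_{o'}\otimes\beta\;\approx\;\delta_o\otimes g^{-1}_*\beta+\delta_{o'}\otimes g_*\alpha .\tag{7}$$
Apply (7) with $\alpha=\delta_\lambda$ and $\beta=\mu$, and then apply (6):
$$\delta_{(o,\lambda)}+\delta_{o'}\otimes\mu\;\approx\;\delta_o\otimes\mu+\delta_{(o',g\lambda)}\;\approx\;\delta_{(o,g\lambda)}+\delta_{o'}\otimes\mu .$$
The summand $\delta_{o'}\otimes\mu$ is restored, so it can be reused.

Now let $\nu_P$ have an atom at $(o,\lambda)$. In the input $(1-\varepsilon)\nu_P+\varepsilon\,\delta_{o'}\otimes\mu$, we can move any part of that atom to $(o,g\lambda)$ in finitely many portions of mass at most $\varepsilon$. No kernel changes. Letting $\varepsilon\to0$ and using continuity yields
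$$\delta_{(o,\lambda)}\approx\delta_{(o,g\lambda)}.\tag{8}$$
By (1), every probe has the same reading at these two states. Detectability forces $g\lambda=\lambda$. ∎

**Proof of Theorem 1.** Lemmas 2–4 show that observationally equivalent detectable models are isomorphic.

Conversely, identify the states of isomorphic models through $\Psi$. For each class, use the kernel at one fixed input as a common reference measure. The densities of the two kernels are continuous and this measure has full support, so they agree pointwise. Formula (1) gives equal joint distributions on finite skeletons without empty terminal sets.

For finitely many items in a full tree, take a ball containing everything within distance $mh$ of them. Replace each input whose terminal set leaves the ball by a fixed distribution. This preserves the distribution of those items, and (1) applies again. ∎

### A.5 The Remaining Results

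**Proof of Corollary 1.** Part 1 holds because Definition 3 is invariant under $\Psi$.

In part 2, fix an item's input. Intervening on its observed attributes leaves the distribution of its shared latent attributes unchanged. Its factor in (1) therefore becomes the product of a point mass and the $\Lambda_E$-marginal of its kernel.

In part 3, let $Z$ be the common set of observed attributes. At fixed input, $(Z,\lambda)$ contains all local parents of $X$ and no local descendants. The mechanism of $X$ is thus the conditional distribution of $X$ given $(Z,\lambda)$ under the kernel. The intervention replaces this factor by a point mass.

Both operations commute with $\Psi$, when continuous versions of the conditional distributions are used. ∎

**Proof of Proposition 1.** Let $P.L\to Y$ be a dependency as in the hypothesis, and let $U,U'$ be disjoint closed sets of values of $L$. Consider the models in which some reading is strictly larger at every state with $L\in U$ than at every state with $L\in U'$. This set is open, by compactness and the continuity of readings in the mechanisms. We show that it is dense.

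By the Stone–Weierstrass theorem, each mechanism can be approximated by a polynomial in finitely many moments of its inputs, with continuous coefficients. After normalizing, we may thus assume that the mechanisms are Lipschitz in total variation.

Take the probe of radius $k=|P|$, centered at the class of $Y$, with exactly $q$ children along every step. Place its subject in the center's terminal set for $P$, which has $N=q^k$ members. Couple runs at two subject states by using the same seeds.

An item at distance $r$ from the subject differs between the runs with probability $O(q^{-r})$. This follows by induction on attributes. An unreplaced terminal set for a path of length $\ell$ has at least $q^\ell$ members. Those whose path follows the route to the subject for exactly $i\le\ell$ steps number $O(q^{\ell-i})$ and lie at distance $r+\ell-2i$ from it. The expected fraction of differing members is therefore $O(q^{-r})$, and (2) completes the induction. In particular, a reading of the center's $Y$ varies by $O(1/N)$ over subject states.

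Choose a continuous function $a$ of $L$, with values in $[0,1]$, equal to $1$ on $U$ and $0$ on $U'$. Choose a nonzero continuous $w(y)$, with $|w|\le1$ and mean zero under the reference measure. Let $T$ be the sum of $a(L)$ over the other $N-1$ members of the terminal set; these are independent. Let $\chi$ be the continuous ramp that rises from $0$ to $1$ on $[\mathbb ET-2\sqrt N,\ \mathbb ET+2\sqrt N]$. Add
$$\varepsilon\,w(y)\,\chi\!\left(N\!\int a\,d\nu_P\right)$$
to the density of $Y$. For small $\varepsilon$, independent of $N$, this is a valid mechanism within $\varepsilon$ of the old one. Earlier attributes are unaffected.

Chebyshev's inequality gives $\mathbb E[\chi(T+1)-\chi(T)]\ge3/(16\sqrt N)$. The reading of $w(Y)$ on $U$ therefore exceeds that on $U'$ by at least
$$\frac{3\varepsilon\|w\|_2^2}{16\sqrt N}-O(1/N),$$
which is positive for large $q$. This proves density.

Countably many pairs $(U,U')$ separate all values of all shared latent attributes. The mechanisms form an open subset of a complete metric space, so Baire's theorem applies. For finite domains, detectability is witnessed by finitely many strict inequalities and is open. ∎

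**Proof of Proposition 2.** Count a path ending at a relationship as having the length of the path that continues across it. Include the attributes of a block's edges among its seeds.

In Lemma 1, the last edges leading to the cloud items of a terminal set have independent attributes. Add the distance of their empirical distribution from its expectation to $e_j$; the same estimates hold. In Lemma 3, the edges leading into sources belong to no block. Their attributes remain independent given $B^*$, so large $N_k$ brings the corresponding inputs of $c$ as close as needed to their population values. Lemmas 2 and 3 follow, as does (8).

Fix $o_0$ and put $\psi_E=\varphi_{o_0}$. By (8), applying $\varphi^{-1}\circ\Psi$ to a finitely supported input changes no kernel. Continuity extends this to all inputs. Lemma 3 then gives $\kappa'_E(\cdot\mid\Psi_*\nu)=\varphi_*\kappa_E(\cdot\mid\nu)$, and $\varphi$ preserves $o$. ∎

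**Proof of Theorem 2.** For $n\ge mh$, the value of each test on a selected copy depends only on the seeds in that ball and has its full-tree distribution. The copies for one test are independent. By Hoeffding's inequality and a union bound, all $n$ averages are within $1/n$ of their expectations with probability at least $1-2ne^{-n/2}$.

Suppose this event occurs, and let $\mathcal M\in\mathfrak F_{k_0}$. The true model passes step 3. The output therefore lies, for some $k\le k_0$, in
$$A_{k,n}=\{\mathcal M'\in\mathfrak F_k:\ |\mathbb E'f_j-\mathbb Ef_j|\le2/n\text{ for all }j\le n\}.$$
For fixed $k$, these compact sets decrease to the set of models in $\mathfrak F_k$ that are observationally equivalent to $\mathcal M$. By Theorem 1, those models are isomorphic to $\mathcal M$.

By compactness, for large $n$ every member of every $A_{k,n}$ with $k\le k_0$ is within $\varepsilon$ of such a model in $\mathfrak F_k$. Active causes are constant on $\mathfrak F_k$, so the output has exactly those of $\mathcal M$. ∎
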